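\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Adv}{\textsc{Advance}}
\newcommand{\Solve}{\textsc{Solve}}

\title{Distributed Exploration in Search Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $k$ players who rarely communicate can share the work of a bandit algorithm or a bandit-based tree search. We consider \emph{index searches}, in which each node of a tree of depth $D$ passes every query to its highest-scoring child, and the score of a child is an arbitrary function of its own past. They include UCB-type and Gittins policies, optimistic Monte Carlo tree search, and classical game solvers.
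Our main result is that every index search can be parallelized \emph{without loss}. For fixed $D$ and $\eta>0$, the players reproduce its exact transcript with speed-up $k/(1+\eta)$ in $O(\log^D k)$ rounds, whatever the size of the tree and the length of the search.
We prove that linear speed-up requires $\Omega(\log^D k)$ rounds, even just to find the winner of a game, and that the best speed-up with $R$ rounds is $k^{1-\Theta(R^{-1/D})}$.
With a single round, the optimal speed-up for finding a good move in a noisy game is $k^{1/(D+1)}$, up to logarithmic factors. The $\sqrt{k}$ law of Hillel et al.\ is the case $D=1$.
\end{abstract}

\section{Introduction}

Multi-armed bandit (MAB) algorithms decide where to spend an expensive sample, and they are often nested. Monte Carlo tree search (MCTS) runs one at every node of a game tree \citep{kocsis,silver}, and flat tasks such as model selection correspond to trees of depth one. When samples dominate the cost, it is natural to spread them over many machines. The obstacle is that each sample is chosen in light of all the earlier ones. Parallel implementations therefore change the algorithm, letting it act on stale or partial statistics, and the quality of the search generally suffers \citep{chaslot,liu}.

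\citet{hillel} proposed a model for this difficulty. In it, $k$ players pull arms on their own and occasionally hold a round of communication. The central question is how the speed of learning depends on the number of rounds. For identifying a good arm, they showed that one round gives a speed-up of $\sqrt k$ and no more. \citet{tao} later showed that a speed-up close to $k$ takes about $\log k$ rounds.

These results concern specially designed algorithms on a flat set of arms. Can we instead parallelize the serial algorithm we actually wish to run? And what happens on a tree? Some restriction is needed, since an arbitrary algorithm could use each reward as a pointer to the next arm. We assume only that each option is scored by its own past and that the best score is followed.

We show that this suffices. The players can produce the very transcript of the serial search, at nearly $k$ times its speed, in $O(\log^D k)$ rounds. Every guarantee on the outcome of the serial search carries over, as does any empirical strength that has no proof. We also show that $\log^D k$ is the right number of rounds. Each level of the tree \emph{multiplies} the communication that is needed.

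We then go to the other extreme, where the players speak only once, at the end. A polynomial speed-up survives at every fixed depth, and we determine its exponent.

\subsection{Related Work}

The closest works are \citet{hillel} and \citet{tao}. The latter obtain speed-up $\tilde\Omega(k^{R/(R+1)})$ for best-arm identification with $R$ communication steps, and prove that near-linear speed-up needs $\Omega(\log k/\log\log k)$ steps. Their upper bound loses factors logarithmic in the size of the problem. \citet{karpov} treat the top $m$ arms. \citet{karbasi} run a variant of Thompson sampling on $N$ arms in $O(N\log T)$ batches. The serial complexity of games with noisy leaves was studied by \citet{teraoka}, \citet{kk} and \citet{huang}.

Parallel MCTS has mostly been studied empirically. \citet{liu} give necessary conditions for matching the serial regret, and a regret bound when all children of the root are terminal. For deterministic AND/OR trees, \citet{kz98} obtain linear speed-up with a number of processors polynomial in the height, synchronizing at every step; see also \citet{broder}. Our regime is complementary: shallow and wide trees, many players, and few rounds.

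We use several known ideas. Lemma~\ref{lem:merge} is the prevailing-charge argument of \citet{weber}. The count of short steps in Lemma~\ref{lem:call} follows the analysis of parallel best-first search in \citet{kz93}. Exploring a random subset and then exploiting its winner is due to \citet{hillel}. Random partitions of the arms and pyramid-shaped hard instances appear in \citet{tao}. The nesting of confidence intervals is from \citet{kk}.

\section{Problem Setup and Statement of Results}

There are $k\ge2$ players and a known rooted tree of depth at most $D$. Its $N$ leaves are arms, with unknown reward distributions on $[0,1]$. In a \emph{round}, each player makes up to a prescribed number of pulls, adapting to its own observations, and then broadcasts a message of any size. The length of a round may depend on earlier messages. The \emph{time} of a protocol is the total length of its rounds, and the answer is given after the last broadcast. Players share random bits, and only pulls are charged.

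We think of the rewards of each leaf as an infinite i.i.d.\ \emph{tape}. In the standard model every pull consumes a new entry. In the stronger \emph{shared-seed} model a player names the entry it wants, so two players can see the same sample, as with a seeded simulator. Among our algorithmic results, only Theorem~\ref{thm:seeds} uses shared seeds.

\paragraph{Index searches.}
A \emph{visit} to a leaf reads the next entry of its tape. A visit to an internal node visits the child $u$ with the largest index $I_u$, breaking ties to the left. The index is an arbitrary function of the \emph{history} of $u$, that is, of the (leaf, reward) pairs obtained in earlier visits to $u$. It may also depend on random bits fixed in advance. The \emph{transcript} of length $T$ is the history of the root after $T$ visits.

For $D=1$, examples are UCB with a fixed horizon, lil'UCB \citep{lil} and the Gittins policy \citep{gittins}. On trees, examples are proof-number search \citep{allis}, left-to-right search with cutoffs, and UCT with a bonus depending on the child's count and the horizon. Choosing a child with probability proportional to a weight computed from its own history is also covered: let its index be minus a running sum of exponential waiting times with those rates.

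We also consider \emph{phased} searches. Whenever the visit count of a node reaches a power of two, it may choose new index functions for its children, using its whole history. This covers UCB1 \citep{auer}, UCT \citep{kocsis} and PUCT \citep{silver} with the parent's count rounded to a power of two.

The \emph{stream} of a node is the sequence of (leaf, reward) pairs, called \emph{items}, produced by successive visits to it. It depends only on the tapes below that node. Number the children of a node from left to right, and give the $s$th item of child $u$ the \emph{key}
\[
\kappa(u,s)=\Bigl(\min_{0\le r<s} I_u(\text{first $r$ items of $u$}),\,-u,\,-s\Bigr),
\]
ordered lexicographically. Keys are distinct and decrease along each stream. The key of an item is known as soon as the preceding items are known.

\begin{lemma}\label{lem:merge}
The $t$th item of a node is the item with the $t$th largest key among those of its children. The same holds if only a subset of the children is allowed.
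\end{lemma}

\begin{proof}
Suppose item $(u,s)$ is chosen while $(w,s')$ is the next item of another child. Let $r$ attain the minimum in $\kappa(u,s)$. When item $(u,r+1)$ was chosen, $u$ beat the index that $w$ had then. That index is at least the minimum in $\kappa(w,s')$, so $\kappa(u,s)>\kappa(w,s')$. Hence the chosen item has the largest remaining key.
\end{proof}

\paragraph{Games.}
In a game, the value $V_\ell$ of a leaf is its mean, and each internal node takes the maximum or the minimum of its children's values. The root is a MAX node with value $V$. A child of the root is an \emph{$\eps$-optimal move} if its value is at least $V-\eps$. For $0<\eps\le1$ put
\[
\Delta_\ell=\max\Bigl\{\eps,\ \max_{u\text{ on the path to }\ell}|V_u-V|\Bigr\},
\qquad
H_\eps=\sum_\ell \Delta_\ell^{-2}.
\]
For $D=1$ this is the usual sum of inverse squared truncated gaps. In general it is at most four times the complexity term of \citet{kk}, once $\eps$ is raised to half the gap between the two best moves if it is smaller. The notation $\tO$ hides logarithmic factors in all parameters.

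\subsection{Baseline approaches}

The players may run independent searches and vote. This does not help when each search is too short to find anything, and on a flat problem \citet{hillel} repair it by giving each player a subset of the arms. On a tree, one cannot simply subsample the leaves, since this changes the values of the nodes.

The players may also all sample the leaf that the serial search selects. If they fetch a growing batch of samples whenever a leaf runs out, they reproduce the transcript, but they may need more than $N$ rounds. Finally, elimination algorithms \citep{hillel,teraoka} parallelize in $O(\log(1/\eps))$ rounds. That bound depends on the accuracy, and it says nothing about other searches.

\subsection{Our results}

Table~\ref{tab} summarizes our results. In the one-round algorithm, each player walks down the tree. At each node it searches a random subset of the children, with their subtrees intact, and moves to the child that absorbed most of its effort. Work that is too large for one player thereby attracts many.

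The multi-round algorithm rests on Lemma~\ref{lem:merge}, which turns each node into a merge of sorted streams. We compute the merge speculatively, in blocks of geometrically growing size. Only $O(\log k)$ steps are needed and little of the speculation is wasted. Recursion gives $O(\log^D k)$ rounds, and a recursive hard instance shows that the levels cannot be overlapped to save more than a constant factor.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c|c}
\hline
\textsc{Task} & \textsc{Rounds} & \textsc{Speed-up} & \textsc{Algorithm} & \textsc{Lower bound}\\
\hline\hline
Good move in a game & $1$ & $\tilde\Theta(k^{1/(D+1)})$ & Thm.~\ref{thm:game} & Thm.~\ref{thm:lb1}\\
Index search, shared seeds & $1$ & $\tilde\Theta(k^{1/(D+1)})$ & Thm.~\ref{thm:seeds} & Thm.~\ref{thm:lb1}\\
\hline
Index search & $R$ & $k^{1-\Theta(R^{-1/D})}$ & Thm.~\ref{thm:tradeoff} & Thm.~\ref{thm:lb2}\\
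Index search & $\Theta(\log^D k)$ & $k/(1+\eta)$ & Thm.~\ref{thm:main} & Thm.~\ref{thm:lb2}\\
Phased search & $O(\log^{2D}k)$ & $k/(1+\eta)$ & Cor.~\ref{cor:phased} & \\
\hline
\end{tabular}
\caption{Results for fixed $D$ and $\eta$, and for searches that are long compared with $k$. The third row omits constant factors.}\label{tab}
\end{table}

\section{One Communication Round}

Both algorithmic results of this section use Algorithm~\ref{alg:one}. It takes time at most $(D+1)\tau$.

\begin{algorithm}[h]
\caption{\textsc{Random Descent} (run by each player)}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE an index search, a number $\beta\ge2$, a stage length $\tau$
\STATE mark each non-root node independently with probability $2/\beta$; set $v\gets$ root
\WHILE{$v$ has a marked child}
\STATE \textsc{Explore}: starting from empty histories, visit $v$ for $\tau$ steps, allowing only its marked children (marks further down are ignored)
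\STATE $v\gets$ the most visited child
\ENDWHILE
\STATE \textsc{Exploit}: if $v$ is a leaf, pull it $\tau$ times
\STATE broadcast all observations
\end{algorithmic}
\end{algorithm}

\subsection{Best-move Identification Algorithm}

For games we use \emph{optimistic descent}. Let $\Lambda=\ln(4k(D+1)N\tau/\delta)$. A leaf with $s$ samples has the interval $[L_\ell,U_\ell]$ of radius $\sqrt{\Lambda/2s}$ around its empirical mean, or the whole line if $s=0$. The endpoints at an internal node are the maxima, or minima, of those at its children. A MAX node visits the child with the largest $U$, and a MIN node visits the child with the smallest $L$. This is an index search, and \emph{the interval of the chosen child contains that of its parent}.

After the broadcast, we pool the \textsc{Exploit} samples of each leaf into one interval. We then compute lower bounds $L^*_u$ from the bottom up, as the larger of two numbers. The first is the best lower bound on $u$ reached in any \textsc{Explore} stage at its parent. The second is the pooled lower bound if $u$ is a leaf, and otherwise the maximum or minimum of $L^*$ over its children, according to the type of $u$. The output is the move with the largest $L^*$. The algorithm does not need to know $\eps$.

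\begin{theorem}\label{thm:game}
Let $\beta=\bigl(k/(8\ln(2N/\delta))\bigr)^{1/(D+1)}$, and assume $\beta\ge2$. If $\tau\ge24\Lambda H_\eps/\beta$, then Algorithm~\ref{alg:one} finds an $\eps$-optimal move with probability at least $1-\delta$. Thus one round suffices, with time
\[
\tO\bigl(D\,\lceil H_\eps/k^{1/(D+1)}\rceil\bigr).
\]
\end{theorem}

We need two lemmas. Suppose the nodes have weights $\omega_u\ge0$, and that the children of any node weigh at most $\beta\tau/8$ in total. Call the edge from $v$ to its child $u$ \emph{lucky} for a player if $u$ is marked and its marked siblings weigh less than $\tau/2$ in total.

\begin{lemma}\label{lem:lucky}
For each player and each root-to-leaf path, all edges of the path are lucky with probability at least $\beta^{-D}$.
\end{lemma}

\begin{proof}
The marked siblings have expected weight at most $\tau/4$. By Markov's inequality, an edge is lucky with probability at least $(2/\beta)\cdot\frac12$. Different edges of the path depend on disjoint sets of marks.
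\end{proof}

For games, let $\omega_u$ be the sum of $3\Lambda/\Delta_\ell^2$ over the leaves in the subtree of $u$. The total weight is $3\Lambda H_\eps\le\beta\tau/8$. Let $\theta=V-\eps$, and say that a stage \emph{certifies} a node if its lower bound reaches $\theta$ during the stage. Let $\mathcal P$ be the subtree that contains the root, one best child of each of its MAX nodes, and all children of its MIN nodes. Values do not decrease as we go down $\mathcal P$.

\begin{lemma}\label{lem:follow}
Assume that every interval contains the value of its node. Suppose a player explores $v$, and $(v,u)$ is a lucky edge of $\mathcal P$. Then the player moves to $u$, or certifies $u$, or $v$ is a MAX node and the player certifies one of its children.
\end{lemma}

\begin{proof}
Suppose no such certificate is found, and consider a visit that goes to a sibling $w$ of $u$. If $v$ is a MAX node, then $L_w<\theta$ and $U_w\ge U_u\ge V_v$. If $v$ is a MIN node, then $L_w\le L_u<\theta$ and $U_w\ge V_w\ge V_v$. In both cases the interval of $w$ contains $[\theta,V_v]$, and hence the values of $v$ and of all its ancestors.

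By nesting, the interval of the leaf $\ell$ that is pulled contains $\theta$ and every value on the path from the root to $\ell$. Its width is therefore at least $\Delta_\ell$. This can happen at most $1+2\Lambda/\Delta_\ell^2\le3\Lambda/\Delta_\ell^2$ times in the stage. So $w$ gets at most $\omega_w$ visits, and $u$ gets more than $\tau/2$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:game})]
There are at most $kDN\tau+N$ leaf intervals. By Hoeffding's inequality, with probability $1-\delta/2$ they all contain their means. Then every interval contains its value, and $L^*_u\le V_u$ for all $u$. The expected number of players for whom a given path is lucky is at least $k\beta^{-D}=8\beta\ln(2N/\delta)$. By a Chernoff bound, with probability $1-\delta/2$ every path is lucky for at least $\beta$ players.

Assume both events. It suffices to show that $L^*\ge\theta$ at the root, so suppose not. If $L^*<\theta$ at a MAX node, the same holds at all of its children. If $L^*<\theta$ at a MIN node, the same holds at some child. We can thus follow $\mathcal P$ to a leaf $\ell$ along nodes with $L^*<\theta$.

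By Lemma~\ref{lem:follow}, every player for whom this path is lucky reaches $\ell$. So $\ell$ has at least $\beta\tau\ge24\Lambda H_\eps$ pooled samples. We have $H_\eps\ge\eps^{-2}$, because the leaf reached by optimal play has gap $\eps$. The pooled interval therefore has width at most $\eps$, and $L^*_\ell\ge V_\ell-\eps\ge\theta$, a contradiction.
\end{proof}

The argument of Lemma~\ref{lem:follow}, applied with the root in place of $w$, shows that one player running optimistic descent certifies an $\eps$-optimal move within $3\Lambda H_\eps$ pulls. The speed-up in Theorem~\ref{thm:game} is measured against this bound.

\subsection{Arbitrary Index Searches}

With shared seeds, the same algorithm reproduces any index search. Every \textsc{Explore} stage now reads the tapes from their beginning. In the \textsc{Exploit} stage, the player reads a uniformly random one of the first $\lceil T/\tau\rceil$ segments of length $\tau$ of the tape.

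\begin{theorem}\label{thm:seeds}
Let $\beta=(k/\ln(T/\delta))^{1/(D+1)}\ge2$ and $\tau=\lceil8T/\beta\rceil$. With shared seeds, one round of Algorithm~\ref{alg:one} determines the transcript of length $T$ of any index search, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Fix the tapes, and let $\omega_u$ be the number of visits to $u$ in the serial run. Call the first $\omega_u$ items of $u$ \emph{needed}. Fix one of the $T$ tape entries that the serial run reads, and a player for whom the path to its leaf is lucky.

Suppose the player explores $v$, and $(v,u)$ lies on this path. By Lemma~\ref{lem:merge}, the stage produces all needed items of the marked children before any other item. Either it produces all needed items of $u$, which include our entry, or all its $\tau$ items are needed. In the second case more than $\tau/2$ of them belong to $u$, and the player moves there.

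At the leaf, the player picks the right segment with probability $1/\lceil T/\tau\rceil\ge1/\beta$. By Lemma~\ref{lem:lucky}, each player thus reads the entry with probability at least $\beta^{-D-1}$. Some entry is missed by everyone with probability at most $T\exp(-k\beta^{-D-1})=\delta$. Otherwise the players can replay the serial run.
\end{proof}

\subsection{Lower Bound}

The exponent $1/(D+1)$ cannot be improved. Since optimistic descent is an index search, the next theorem applies to both results above.

\begin{theorem}\label{thm:lb1}
For all $D\ge1$, $k\ge2$ and all sufficiently small $\eps$, there is a family of games of depth $D$ with Bernoulli leaves and $H_\eps\le H:=5D/\eps^2$ such that the following holds. Any one-round protocol that finds an $\eps$-optimal move with probability $2/3$ on each of them needs time
\[
\Omega\left(\frac{H}{D\,k^{1/(D+1)}\ln(2kD)}\right),
\]
even with shared seeds. The implied constant is absolute.
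\end{theorem}

\begin{proof}
Let $n=\lceil4k^{1/(D+1)}\rceil$. The \emph{core} is a complete $n$-ary tree of depth $D$, with MAX nodes at even depths and MIN nodes at odd depths. The root gets one more child, a \emph{safe} leaf of mean $\frac12$. For $1\le d<D$, each core node at depth $d$ gets $m_d$ more leaf children, called \emph{flags}, where $m_d$ is the number of leaves in the subtrees of its core children. Put $m_D=1$. The subtree of a core node at depth $d$ then has at most $2m_d$ leaves. Let $a_d=2\eps\sqrt{nm_d}$, so that $\frac14\ge a_1\ge\dots\ge a_D\ge4\eps$ for small $\eps$.

In the random instance $P_0$, each core node with flags has one uniformly random flag \emph{raised}, independently of the other nodes. At depth $d$, the raised flag has mean $\frac12+(-1)^da_d$ and the others have mean $\frac12-(-1)^da_d$. Core leaves have mean $\frac12+(-1)^Da_D$. Each core node at depth $d\ge1$ then has value $\frac12+(-1)^da_d$.

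For a core leaf $\ell$, the instances $P_{\ell,\pm}$ differ from $P_0$ in two ways: no flag is raised at the ancestors of $\ell$, and $\ell$ has mean $\frac12\pm2\eps$. All non-root nodes on the path to $\ell$ then have value $\frac12\pm2\eps$. The only $\eps$-optimal move is toward $\ell$ under $P_{\ell,+}$, and it is the safe leaf under $P_{\ell,-}$.

We bound $H_\eps$ for these instances. The core siblings of the path node at depth $d$ hold at most $2nm_d$ leaves, each with gap at least $a_d/2$, and so contribute at most $2/\eps^2$. The flags of that path node contribute at most $1/\eps^2$. The leaf $\ell$ and the safe leaf contribute at most $2/\eps^2$. Hence $H_\eps\le5D/\eps^2$.

Now suppose the time is $t\le c/(\eps^2n\ln(2kD))$ for a small absolute constant $c$. Fix a player, and assume it never reads an entry twice. The likelihood ratio of its view is
\[
dP_0/dP_{\ell,+}=Z_1\cdots Z_D .
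\]
Here $Z_d$, for $d<D$, is the average over the $m_d$ flags of the depth-$d$ ancestor of $\ell$ of the likelihood ratio, raised against unraised, of the samples from that flag. The factor $Z_D$ is the ratio for the samples from $\ell$, which we treat as a single flag.

Under $P_{\ell,+}$, the logarithm of each flag's ratio is a random walk with steps $O(a_d)$ and drift $O(a_d^2)$. Let $t_d=4t/m_d$, so that $t_da_d^2\le16c/\ln(2kD)$. By Hoeffding's maximal inequality, for small $c$ the ratio drops below $\frac12$ within $t_d$ samples with probability at most $1/(4kD)$. By Markov's inequality, with probability at least $1-1/(kD)$ this happens for at most a quarter of the flags. Also, at most a quarter of the flags receive more than $t_d$ samples. Then half of the flags have ratio at least $\frac12$, and $Z_d\ge\frac14$.

The product is therefore at least $4^{-D}$, except with probability $1/k$. If $N_\ell$ counts the player's pulls of $\ell$, we get
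\[
\E_{\ell,+}[N_\ell]\le4^D\,\E_0[N_\ell]+t/k .
\]
Sum this over the players and average over the $n^D$ core leaves. For some $\ell$, the expected total number of pulls of $\ell$ under $P_{\ell,+}$ is at most
\[
kt(4/n)^D+t\le nt\le c/\eps^2 .
\]
The instances $P_{\ell,+}$ and $P_{\ell,-}$ differ only at $\ell$. By the chain rule, the relative entropy between the joint views of all players is $O(c)$. For small $c$, Pinsker's inequality shows that the protocol errs with probability greater than $1/3$ on one of them.
\end{proof}

\section{Multiple Communication Rounds}

We now come to the main result. It holds in the standard model: the players draw fresh samples and assign them to tape entries that have not been read. Their output is exactly what the serial search produces on these tapes, so it has exactly the serial distribution.

\begin{theorem}\label{thm:main}
For every $D\ge1$ and $0<\eta\le1$ there is a constant $C=(2D/\eta)^{O(D)}$ such that $k$ players can produce the transcript of length $T$ of any index search of depth $D$. With probability at least $1-1/k$, they use
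\begin{itemize}
\item at most $C\log^Dk$ rounds;
\item time at most $(1+\eta)T/k+C\log^Dk$.
\end{itemize}
\end{theorem}

For instance, take $D=1$ and a budget $T$ with which lil'UCB, or any other index policy, finds the best arm. Then $k$ players find it in time $(1+\eta)T/k+O(\log k)$ with $O(\log k)$ rounds. No factor depending on the number of arms or on the gaps is lost.

The rounds can also be held at predefined times. If $R$ is the bound on their number, let the players broadcast every $\lceil\eta T/(kR)\rceil$ steps and wait for the next broadcast when a round ends. This takes $O(R/\eta)$ broadcasts and adds at most $\eta T/k+R$ to the time.

With fewer rounds, the same algorithm gives the following tradeoff.

\begin{theorem}\label{thm:tradeoff}
For every $D$ there is a constant $C$ such that, for every $R\ge1$, $k$ players can produce the transcript of length $T$ of any index search of depth $D$. With probability at least $1-1/k$, they use at most $R$ rounds and time at most
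\[
C\,k^{CR^{-1/D}}\cdot T/k+R .
\]
\end{theorem}

\subsection{Lossless Simulation Algorithm}

The algorithm has a growth rate $\gamma>0$ and an integer parameter $K\ge2$. Put
\[
\lambda=1+7\gamma,\quad q=\Bigl\lceil\frac{\lambda^DT}{K}\Bigr\rceil,\quad G=2DK^3,\quad M=1+\lceil\log_{1+\gamma}(2G)\rceil,\quad J=\Bigl(5+\frac1\gamma\Bigr)M.
\]
A \emph{task} is a sequence of at most $q$ pulls, made by one player within one round.

The procedure $\Adv(v,m)$ starts from a known prefix of the stream of $v$ and computes the next $m$ items. The players call $\Adv(\text{root},T)$. Within a call we count the children's items from their current positions. The search from that point on is again an index search, so by Lemma~\ref{lem:merge} we must find the $m$ items of largest key. We call these items \emph{useful}.

\paragraph{Chains.}
Let $a=\lceil m/G\rceil$. Assign each child of $v$ independently to one of $G$ groups, uniformly at random. The \emph{chain of a group} consists of the first $a$ items of each member, in decreasing order of key. The \emph{chain of a child} consists of its items $a+1,a+2,\dots$. Groups let single players handle the many children that get few visits.

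\paragraph{Blocks.}
Let $W=\lceil\gamma m/M\rceil$ and $b(s)=1+\lfloor\gamma(s+m/G)\rfloor$. Cut each chain into consecutive blocks. A block preceded by $s$ items of its chain has size $\min\{b(s),W\}$. In the chain of a group, the size is further capped at $q$, and the last block may be cut short. The key of a block is the key of its first item.

The \emph{predecessor} of a block is the previous block of its chain. For the first block of a child's chain, it is the group block containing that child's $a$th item. A block is \emph{available} if it has not been opened and its predecessor, if any, has. The keys and sizes of available blocks are known, and every block has a smaller key than its predecessor.

\begin{algorithm}[h]
\caption{$\Adv(v,m)$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE if $m\le q$, make the $m$ visits as one task and return
\STATE if $v$ is a leaf, split the $m$ pulls into $\lceil m/q\rceil$ simultaneous tasks and return
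\STATE draw the groups
\REPEAT
\STATE select available blocks in decreasing order of key, until their total size is at least $W$ or none is left
\STATE open the selected blocks simultaneously, as follows:
\STATE \quad a group block is one task, which repeatedly visits the member whose next item has the largest key, among those with fewer than $a$ items
\STATE \quad a block of size $m'$ in the chain of child $u$ is the call $\Adv(u,m')$
\UNTIL{$m$ items in opened blocks have larger keys than every available block}
\STATE \textbf{return} the $m$ opened items of largest key, in order
\end{algorithmic}
\end{algorithm}

Simultaneous calls share their rounds. The tasks of a round are assigned greedily, each to the least loaded player, and all rewards are broadcast. An entry that was read earlier is reused. Blocks opened together involve disjoint sets of children, and tasks at one leaf get disjoint ranges of its tape. So no two simultaneous tasks need the same entry, and shared seeds are not required.

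Call an iteration of the loop a \emph{step}. Call an execution of $\Adv$ \emph{balanced} if no group chain contains more than $q$ useful items. Calls that return in the first two lines count as balanced.

\begin{lemma}\label{lem:call}
Every call returns the correct $m$ items. A balanced call makes at most $J$ steps, and opens blocks of total size at most $\lambda m$.
\end{lemma}

\begin{lemma}\label{lem:hash}
For any fixed tapes, a call of size $m$ is unbalanced with probability at most $2m^2/(Gq^2)$.
\end{lemma}

We first derive the theorems from these lemmas.

\begin{proof}[Proof (of Theorems~\ref{thm:main} and~\ref{thm:tradeoff})]
Fix the tapes. Since every call returns the correct items, the calls at depth $d$ are determined by the groups drawn at smaller depths. If all calls at smaller depths are balanced, the calls at depth $d$ have total size at most $\lambda^dT\le Kq$. By Lemma~\ref{lem:hash}, one of them is unbalanced with probability at most $2K^2/G$. So all calls are balanced with probability at least $1-2DK^2/G=1-1/K$.

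In that case, induction shows that a call of size $m$ at a node of height $h$ uses at most $J^h$ rounds and tasks of total size at most $\lambda^hm$. Under greedy assignment, a round with tasks of total size $w$ lasts at most $w/k+q$. Hence there are at most $J^D$ rounds, and the time is at most
\begin{equation}\label{eq:time}
\frac{\lambda^DT}{k}+qJ^D\le\lambda^DT\Bigl(\frac1k+\frac{J^D}{K}\Bigr)+J^D .
\end{equation}

For Theorem~\ref{thm:main}, take $\gamma=\eta/(28D)$, so that $\lambda^D\le e^{\eta/4}\le1+\eta/3$. Take $K=k^2\lceil2D/\eta\rceil^{cD}$ with an integer constant $c$. Then $J=O(\gamma^{-2}\ln G)=O(c\,(2D/\eta)^4\ln k)$. Since $\ln^Dk\le D^Dk$, a large enough absolute $c$ gives $J^D/K\le\eta/(3k)$. So \eqref{eq:time} is at most $(1+\eta)T/k+J^D$, as claimed.

For Theorem~\ref{thm:tradeoff}, take $K=k^2$ and $\gamma=k^{1/f}$, with an integer $1\le f\le\log_2k$. Then $J\le c_Df$ for a constant $c_D$, and \eqref{eq:time} is $O_D(k^{D/f}\,T/k)+J^D$. Choose $f=\lfloor\min\{R^{1/D}/c_D,\log_2k\}\rfloor$. If this is zero, the claimed bound is met by letting one player run the whole search.
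\end{proof}

\begin{corollary}\label{cor:phased}
Theorem~\ref{thm:main} holds for phased searches, with $\log^{2D}k$ in place of $\log^Dk$.
\end{corollary}

\begin{proof}
In a call of size $q<m\le Kq$ at an internal node, make the first $q$ visits as one task. During the remaining visits, the visit count of the node grows by a factor of at most $K$. They therefore split into at most $2+\log_2K$ pieces, on each of which the node's index functions are fixed. Handle the pieces in turn by Algorithm~\ref{alg:adv}. The children's streams do not depend on their parent's choices, and the total size is unchanged. The proof above applies with $J$ replaced by $(3+\log_2K)J$ and with a larger $c$.
\end{proof}

\subsubsection{Proofs of Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:call})]
Call a block \emph{useful} if its first item is useful. Useful blocks have larger keys than all other blocks, and their predecessors are useful. Every unopened block is available or has an available ancestor of larger key. It follows that the loop ends exactly when all useful blocks are open. In particular, every step opens a useful block, and by induction on the height the output is correct. Now assume the call is balanced.

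\emph{The useful blocks have total size at most $(1+3\gamma)m$.}
In each chain, only the last useful block can contain items that are not useful. If $s$ items precede it, all of which are useful, it contains at most $b(s)-1\le\gamma(s+m/G)$ such items. Useful items occur in at most $G$ group chains and at most $m/a\le G$ child chains. The excess is therefore at most $\gamma m+2\gamma m$.

\emph{Each chain has at most $M$ useful blocks of size less than $W$.}
The quantity $s+m/G$ starts at $m/G$, and it is less than $2m$ at the start of any useful block. It grows by a factor of at least $1+\gamma$ across each block of size $b(s)$. So at most $M-1$ useful blocks have size $b(s)$. Any other useful block of size less than $W$ lies in a group chain, and either has size $q$ or ends the chain. Since the call is balanced, it is the last useful block of that chain.

\emph{There are at most $2M$ short steps.}
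Here a step is \emph{short} if the useful blocks it opens have total size less than $W$. A short step opens every available useful block. Take a useful block opened in the last short step, and consider it together with its ancestors. These blocks are useful and lie in at most two chains. At each short step, the earliest unopened one is available, so it is opened, and its size is less than $W$. There are at most $2M$ such blocks.

Only a short step can open a block that is not useful. A step opens blocks of total size at most $2W-1$, and one of them is useful. So the blocks that are not useful have total size at most $2M\cdot2(W-1)\le4\gamma m$, and the overall size is at most $(1+7\gamma)m$. Finally, the number of steps is at most
\[
2M+\frac{(1+3\gamma)m}{W}\le2M+\frac{(1+3\gamma)M}{\gamma}=J . \qedhere
\]
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:hash})]
Let $w_u$ be the number of useful items among the first $a$ items of child $u$. These numbers do not depend on the groups. They satisfy $\sum_uw_u\le m$ and $w_u-1\le m/G$. Let $Z_g$ be the sum of $w_u$ over group $g$. Then
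\[
\E\sum_gZ_g(Z_g-1)=\sum_uw_u(w_u-1)+\frac1G\sum_{u\ne u'}w_uw_{u'}\le\frac{2m^2}{G}.
\]
If some $Z_g$ exceeds $q$, the sum on the left is at least $q^2$. The lemma follows by Markov's inequality.
\end{proof}

\subsection{Lower Bound}

We show that the number of rounds above is necessary, already for a classical search and for protocols that only report its final answer.

In a \emph{win/lose game}, each leaf has a hidden bit. A pull reveals the bit with some probability, and otherwise returns $\frac12$. An internal node has bit $1$ exactly when some child has bit $0$. This is the negamax form of a game, and the bit of the root names the winner. The algorithm \Solve{} evaluates children from left to right, stops at the first $0$, and pulls each leaf it reaches until the bit is revealed. It is an index search: a node has index $1$ while its bit is unknown and index $0$ afterwards.

\begin{theorem}\label{thm:lb2}
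Let $D\ge1$ and $1\le R\le(\log_2k/(20D))^D$. For arbitrarily large $T$, there is a distribution over win/lose games of depth $D$ such that
\begin{itemize}
\item \Solve{} finds the winner within $T$ pulls with probability at least $0.9$;
\item any $k$-player protocol with $R$ rounds that finds the winner with probability at least $2/3$ needs time at least
\[
2^{-O(D^2)}\cdot k^{1/(20DR^{1/D})}\cdot T/k .
\]
\end{itemize}
In particular, for fixed $D$, speed-up $\Omega(k)$ requires $\Omega(\log^Dk)$ rounds.
\end{theorem}

In the hard instance, evaluating a node takes up to $f$ stages. Each stage is $B$ times as costly as the previous one, and is reached by about $B$ times fewer nodes. A protocol cannot afford a stage until it knows which nodes reach it. Each stage is itself an instance of the construction one level down, so the rounds multiply.

Formally, put
\[
g=\lceil R^{1/D}\rceil,\qquad f=2g+1,\qquad B=\lfloor k^{1/(4fD)}\rfloor,\qquad \xi=11^{-D}/10,\qquad n=B^{f-1}.
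\]
Then $f\le5R^{1/D}$ and $B\ge2$. Let $\pi$ be the distribution on $\{1,\dots,f\}$ with $\pi(j)\propto B^{-j}$. It satisfies
\begin{equation}\label{eq:pi}
\tfrac12B^{f-j}\le n\pi(j)\le B^{f-j}.
\end{equation}
Given a scale $c>0$, write $c_j=cB^{j-f}/(f\xi)$ for $1\le j\le f+1$.

For $h\ge1$ and $b\in\{0,1\}$, the \emph{family} $F_h(c,b)$ is a random list of $n$ sibling nodes of height $h-1$. One of them, chosen uniformly, is \emph{special}. It has type $f$ if $b=0$ and type $\infty$ if $b=1$. The others have independent types drawn from $\pi$. The subtrees are generated independently given the types:
\begin{itemize}
\item If $h=1$, a node of type $j\le f$ is a leaf with bit $1$ and reveal probability $\xi/c_j$. A node of type $\infty$ is a leaf with bit $0$ and reveal probability $\xi/c_f$.
\item If $h\ge2$, the children of a node of type $j$ form $f$ consecutive independent families. The $i$th of them is $F_{h-1}(c_i,1)$ if $i=j$, and $F_{h-1}(c_i,0)$ otherwise.
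\end{itemize}
By induction, a node has bit $0$ exactly when its type is $\infty$. The shape of the tree does not depend on the types. Our game has a root whose children are $F_D(c,b)$, where $b$ is a fair coin and $c\ge k$ is arbitrary. The bit of the root is $b$.

\begin{lemma}\label{lem:serial}
Let $S_h=\xi^{-1}(3/\xi)^h$. The expected number of pulls \Solve{} needs to evaluate all nodes of $F_h(c,b)$ is at most $S_hc$.
\end{lemma}

A \emph{batched} algorithm chooses all pulls of a batch before seeing any of their rewards. Its \emph{view} consists of its random bits and the rewards it receives. Call it \emph{$(c,\rho)$-limited} if, on every run, it makes at most $Bc$ pulls, and at most $\rho$ of its batches end with the cumulative number of pulls above $c$. Let $\rho_0=0$ and $\rho_h=g(\rho_{h-1}+1)$, so that $\rho_D\ge g^D\ge R$.

\begin{lemma}\label{lem:batch}
The views of a $(c,\rho_h)$-limited algorithm on $F_h(c,0)$ and on $F_h(c,1)$ are within $e_h:=11^h\xi$ in total variation.
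\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:lb2})]
Take $T=10S_Dc$. The first claim follows from Lemma~\ref{lem:serial} and Markov's inequality.

Each level multiplies the scale by at least $B^{1-f}/(f\xi)$. Using $f\le B^f$, the largest reveal probability $p$ therefore satisfies
\[
p\cdot Bc\le\xi(fB^f)^D\le\xi B^{2fD}\le\xi\sqrt k .
\]
In particular $p\le1$. Consider a protocol with $R$ rounds and time $t\le Bc/k$. The probability that some player has two or more revealing pulls is at most $k(pt)^2\le\xi^2$.

We imitate the protocol by a batched algorithm, with one batch per round. The batch contains the pulls that each player would make in that round if all its rewards were $\frac12$. We feed each player these rewards up to and including its first revealing pull. For the rest of the round we feed it $\frac12$. The imitation can be coupled to agree with the protocol unless some player has two revealing pulls.

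This algorithm makes at most $kt\le Bc$ pulls in at most $R\le\rho_D$ batches, so it is $(c,\rho_D)$-limited. By Lemma~\ref{lem:batch}, the protocol finds $b$ with probability at most $(1+e_D)/2+\xi^2<2/3$. A successful protocol thus needs time greater than $Bc/k=BT/(10S_Dk)$. Finally, $S_D=2^{O(D^2)}$ and $B\ge\frac12k^{1/(20DR^{1/D})}$.
\end{proof}

\subsubsection{Proofs of Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:serial})]
We first show that a node of type $j\le f$ in $F_h(c,b)$ costs at most $2S_{h-1}c_j$ in expectation. For $h=1$ the cost is $c_j/\xi=S_0c_j$. For $h\ge2$, \Solve{} stops within the $j$th family, so by induction the cost is at most $S_{h-1}\sum_{i\le j}c_i\le2S_{h-1}c_j$. Likewise, type $\infty$ costs at most $2S_{h-1}c_f$. By \eqref{eq:pi}, the whole family costs at most
\[
2S_{h-1}\Bigl(c_f+\sum_{j=1}^fB^{f-j}c_j\Bigr)=2S_{h-1}\frac{(f+1)c}{f\xi}\le S_hc . \qedhere
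\]
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:batch})]
We use induction on $h$. Let $\mathcal A$ be the algorithm. For $j\in\{1,\dots,f,\infty\}$, let $P_j$ be the law of the run when the special node is given type $j$. We must compare $P_f$ with $P_\infty$.

Let $\sigma$ be the first batch at whose end $\mathcal A$ has made more than $c$ pulls. Let $\sigma_j$ be the first batch at whose end it has made more than $c_j$ pulls in the subtree of the special node. Either is $\infty$ if there is no such batch. For $j\le f$, let $\mathcal A_j$ be the algorithm that is told which node is special, runs $\mathcal A$, and stops just before batch
\[
\min\{\sigma_{j+1},\ \sigma_j+\rho_{h-1}\}.
\]
Its view determines the pulls that $\mathcal A$ would make in that batch.

We claim that
\begin{equation}\label{eq:ind}
\text{the views of $\mathcal A_j$ under $P_j$ and under $P_\infty$ are within $e_{h-1}$.}
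\end{equation}
If $h=1$, then $\mathcal A_j$ pulls the special leaf at most $c_j$ times. Its reveal probability is $\xi/c_j$ under $P_j$ and no larger under $P_\infty$, so the runs can be coupled to agree with probability at least $1-\xi$. If $h\ge2$, the two laws differ only in the $j$th family of the special node, which is $F_{h-1}(c_j,1)$ or $F_{h-1}(c_j,0)$. Regard the rest of the instance as part of the random bits of $\mathcal A_j$. Since $c_{j+1}=Bc_j$, this algorithm is $(c_j,\rho_{h-1})$-limited on that family, and the induction hypothesis gives \eqref{eq:ind}.

Call $j\le2g$ \emph{bad} if $\sigma_j<\infty$ and either $\sigma_j<\sigma$ or $\sigma_{j+1}\le\sigma_j+\rho_{h-1}$. This event is determined by the view of $\mathcal A_j$. Let $X$ be the number of pulls $\mathcal A$ makes in the subtree of the special node, and $X'$ the number of these made before batch $\sigma$. Put $Y=X'+X/B$. If $j$ is bad, then $Y>c_j$.

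Under the mixture $\sum_j\pi(j)P_j$ all $n$ types are i.i.d., so the position of the special node is independent of the run of $\mathcal A$. The sum of $Y$ over all $n$ possible positions is at most $2c$. Hence $\sum_jn\pi(j)\,\E_j[Y]\le2c$. By Markov's inequality and \eqref{eq:pi},
\[
\sum_{j\le2g}P_j(j\text{ is bad})\le\frac{f\xi}{c}\sum_{j\le f}B^{f-j}\,\E_j[Y]\le4f\xi .
\]
By \eqref{eq:ind}, the expected number of bad indices under $P_\infty$ is at most $4f\xi+2ge_{h-1}$. So there are more than $g$ of them with probability at most $8\xi+2e_{h-1}$.

Suppose that at most $g$ indices are bad and that $\sigma_f<\infty$. Then at least $g$ indices $j<f$ satisfy $\sigma\le\sigma_j$ and $\sigma_{j+1}-\sigma_j\ge\rho_{h-1}+1$. This gives $\sigma_f\ge\sigma+\rho_h$, so $\rho_h+1$ batches end with more than $c$ pulls in total. That is impossible, as $\mathcal A$ is $(c,\rho_h)$-limited. Therefore
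\[
P_\infty(\sigma_f<\infty)\le8\xi+2e_{h-1}.
\]
When $\sigma_f=\infty$, the algorithm $\mathcal A_f$ runs $\mathcal A$ to its end. So for any event $E$ on the view of $\mathcal A$, the event $E\cap\{\sigma_f=\infty\}$ is determined by the view of $\mathcal A_f$. Applying \eqref{eq:ind} with $j=f$, we obtain
\[
P_\infty(E)\le P_f(E)+3e_{h-1}+8\xi\le P_f(E)+e_h . \qedhere
\]
\end{proof}

\section{Conclusions and Further Research}

Bandit algorithms and tree searches built from index rules can be distributed without changing their behavior, and the communication this takes is governed by the depth. For fixed $D$, linear speed-up takes $\Theta(\log^Dk)$ rounds. One round gives speed-up $\tilde\Theta(k^{1/(D+1)})$ for noisy games, and for all index searches when seeds are shared. The simulation is informative when the depth is small, and Theorem~\ref{thm:lb2} shows that the exponent $D$ is unavoidable in general.

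Several questions remain. For intermediate $R$, we determine the exponent of the loss only up to a factor depending on $D$. Our multi-round lower bound is relative to the running time of \Solve, and fewer rounds might suffice when the benchmark is $H_\eps$. We do not cover Thompson sampling, or UCT with the parent's count updated at every step.

Finally, \citet{hillel} asked for a distributed conversion of algorithms like UCB in the regret setting. Theorem~\ref{thm:main} gives a general conversion for exploration. It does not preserve cumulative regret, because its speculative pulls, up to $\eta T$ of them, may fall on poor arms. It would be interesting to know which index policies can be simulated with the same regret as well.

\end{document}
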